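# How Much Route Overlap Can Endpoint Couplings Survive in Graph Flow Matching?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph flow matching pools conditional edit routes into a Markov process that sees only the current graph and time. Li, Zhu and Song showed that this process attains the clock floor on paired error exactly when routes to different targets are disjoint. We strengthen their criterion to a two-sided estimate for every family of shortest routes. If routes have at most $K$ edits and the clock budget is at least $K$, the excess error equals a minimum cut of the routes up to a factor $O(\sqrt K)$. This factor is optimal, and it does not depend on the number of graphs, the number of targets, or the pair weights. A version for arbitrary budgets contains the earlier criterion as its zero case. We also extend the exact criterion to stochastic pairings and determine the best error exponent over all graph-only policies.

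## 1. Introduction

Discrete flow models generate graphs and sequences through local edits, with rates obtained by averaging conditional paths (Gat et al., 2024; Havasi et al., 2025). Averaging keeps the distribution of the current state. It can nevertheless send a source to the target of another pair, as is known for rectified flow and bridge matching (Liu et al., 2023; De Bortoli et al., 2023). Zhang (2026) measures the discarded information by a conditional variance of velocities.

For graph editing under a Poisson clock, Li, Zhu and Song (2026, Theorem 2.1) identified when nothing is lost. Given a deterministic pairing and one shortest route per pair, the Markov projection attains the clock floor if and only if routes to different targets share no state. They also give an upper bound on the error and a forward equation for evaluating a given instance. They give no general lower bound on the excess beyond positivity, and they leave stochastic pairings open.

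The closest quantitative results we know come from approximation algorithms. Chlamtáč et al. (2010) and Chalermsook et al. (2021) study random walks on symmetric layered networks with two sources and two sinks. They bound the probability of crossing between sides from below by a minimum cut, with a loss of $O(\ell^2)$ for $\ell$ layers in the latter work. Edit routes can have many targets, meet at different depths, pass through other targets, and be cut short by the clock. This leads to our question: *how closely does the overlap of the routes determine the paired error?*

**Contributions.**

- We bound the excess paired error above and below by a cut of the routes, at every clock budget and with randomized edit orders allowed (Theorem 1).
- We prove that the $\sqrt K$ loss is optimal. Routes can mix completely for a third of their length while the excess error is $O(K^{-1/2})$ (Theorem 2).
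- We give an exact structural criterion for stochastic pairings (Theorem 3).
- We show that the best graph-only error at budget $B$ is $e^{-B/M+o(B)}$, where $M$ is the least number of target-separated rounds (Theorem 4).

## 2. Method

### 2.1. Paired routes and excess error

We use the model of Li et al. in cumulative clock time. The legal graphs form a family $\mathcal X$ of subsets of a finite edge set, and $d(x,y)=|x\triangle y|$. There are finitely many tasks, with weights $p_i>0$ summing to one. Task $i$ follows a legal single-edge route
$$s_i=x_{i,0},\ x_{i,1},\ \dots,\ x_{i,K_i}=y_i,\qquad K_i=d(s_i,y_i).$$
Set $x_{i,j}=y_i$ for $j>K_i$. Let $\mathcal Y$ be the set of targets, and assume $K:=\max_iK_i\ge1$.

Draw $I\sim p$, and let $\pi$ be the law of $(S,Y)=(s_I,y_I)$. Several tasks may have the same endpoints, which allows random edit orders. Except in Section 2.4, the pairing is *deterministic*: tasks with the same source have the same target. The routes are *target-separated* if routes with different targets share no state.

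The clock $N_u$ is an independent unit-rate Poisson process on $[0,B]$, where $B>0$. It has $N=N_B$ events, at times $T_1<\dots<T_N$. Write $\omega_n=\{T_{n+1},\dots,T_N\}$, and let $\Omega_u$ be the set of event times after $u$. We use the median bound $\mathbb P\{\mathrm{Pois}(\lambda)\ge k\}\ge\frac12$ for integers $k\le\lambda$ (Choi, 1994).

The *teacher* is $X^\gamma_u=x_{I,N_u}$, with law $\mu_u$. Its pooled kernel is
$$q_u(x'\mid x)=\mathbb P(x_{I,N_u+1}=x'\mid X^\gamma_u=x).$$
The case $x'=x$ is the null edit, which we also use at unoccupied states. The *projection* $X_u$ starts at $S$ and moves according to $q_u$ at each event. It also has law $\mu_u$, because the two laws solve the same linear forward equation (Li et al., Eq. (6)).

For either process, let $\xi_n$ be the state after $n$ events. The Mecke formula (Last and Penrose, 2017, Theorem 4.1) and independence of clock increments give, for measurable $G\ge0$,
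$$\mathbb E\sum_{n=1}^N G(\xi_{n-1},\xi_n,T_n,\omega_n)=\int_0^B\sum_{x,x'}\mu_u(x)\,q_u(x'\mid x)\,\mathbb E\,G(x,x',u,\Omega_u)\,du.\tag{1}$$
The left side is therefore the same for the teacher and the projection.

The paired error is $D_{\rm pair}=\|\mathcal L(S,X_B)-\pi\|_{\rm TV}=\mathbb P(X_B\ne Y)$. The clock floor is $\varepsilon_B=\mathbb P(N<K_I)$. A run with $N<K_I$ must fail, so the *excess error* is
$$\Delta_B:=D_{\rm pair}-\varepsilon_B=\mathbb P(N\ge K_I,\ X_B\ne Y).$$

### 2.2. Quantitative recoverability under Markov projection

Target separation means that the target can be read from the current graph. We measure its failure by how often such a reading must be revised along a route.

A *forecast* is a measurable map $f(x,\omega)\in\mathcal Y\cup\{*\}$ of a graph and a finite set of remaining event times, with $f(x,\varnothing)\in\{x,*\}$. The symbol $*$ stands for an unfinished run. Put $V=Y$ if $N\ge K_I$, and $V=*$ otherwise. Along a trajectory define
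$$F_{-1}=V,\qquad F_n=f(\xi_n,\omega_n),\qquad R_t(f)=\#\{0\le n\le N_t:F_n\ne F_{n-1}\}.$$
The revision at $n=0$ depends only on the task and the clock, and the others are covered by (1). Hence $\mathbb ER_t(f)$ is the same for the teacher and the projection. The *route cut* is
$$\Phi_B=\inf_f\ \mathbb E R_B(f).$$
Evaluated on the teacher, it involves only the weighted routes and the clock. It is a form of multiway cut: the forecast colours states, and we pay for the route weight that passes between colours.

We record two properties. First, each map $g:\mathcal X\to\mathcal Y$ gives a forecast $f_g$, equal to $g(x)$ if $|\omega|\ge d(x,g(x))$ and to $*$ otherwise. The teacher satisfies $d(\xi_n,Y)=(K_I-n)_+$, so along the teacher
$$g(\xi_n)=Y\ \Longrightarrow\ f_g(\xi_n,\omega_n)=V.\tag{2}$$
Second, let $\beta(t)=\min_g\mathbb P(g(X^\gamma_t)\ne Y)$. Every forecast satisfies
$$\mathbb ER_t(f)\ge\beta(t)\,\mathbb P\{\mathrm{Pois}(B-t)\ge K\}.\tag{3}$$
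To see this, condition on $\Omega_t$, which is independent of $(Y,X_t^\gamma)$. If $|\Omega_t|\ge K$, then $F_{-1}=Y$. Meanwhile $F_{N_t}=f(X_t^\gamma,\Omega_t)$ differs from $Y$ with probability at least $\beta(t)$.

**Theorem 1 (Two-sided recoverability bound).** *For every deterministic pairing, every family of legal shortest routes, and every $B>0$,*
$$\frac{\Phi_B}{7000\,(1+K/B)\sqrt K}\ \le\ D_{\rm pair}-\varepsilon_B\ \le\ \Phi_B .$$
*Moreover, $\Phi_B=0$ if and only if the routes are target-separated.*

The criterion of Li et al. follows at every budget. We have not optimized the constant.

The lower bound uses a rounding lemma. Cutting according to a conditional probability, with its variance as a potential, goes back to Chlamtáč et al. (2010) and Chalermsook et al. (2021). We combine this idea with random thresholds (Călinescu et al., 2000) and the square-root bound on the variation of a bounded martingale (see Mertens and Zamir, 1977). Applying that bound only after a rare stopping time makes the estimate linear in the error.

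**Lemma 1 (Threshold rounding).** *Let $(\mathcal G_n)_{n\ge0}$ be a filtration. Let $V,Z$ take values in $\mathcal Y\cup\{*\}$, with $V$ being $\mathcal G_0$-measurable, and put $H_n(z)=\mathbb P(Z=z\mid\mathcal G_n)$. Let $\nu\ge0$ be an integer random variable with $\mathbb E[(\nu-n)_+\mid\mathcal G_n]\le\ell$ for all $n$.*

*Draw $\theta$ independently and uniformly from $(\frac12,\frac34)$. Set $F_{-1}=V$. For $n\ge0$, let $F_n$ be the $y\in\mathcal Y$ with $H_n(y)>\theta$, or $*$ if there is none. Then*
$$\mathbb E\,\#\{0\le n\le\nu:F_n\ne F_{n-1}\}\le4\bigl(1+4\sqrt{2\ell}\bigr)\,\mathbb P(Z\ne V).$$

*Proof.* The process $1-H_n(V)$ is a nonnegative martingale with mean $\mathbb P(Z\ne V)$. Let $\tau$ be the first $n$ at which it is at least $\frac14$. Doob's inequality gives $\mathbb P(\tau<\infty)\le4\mathbb P(Z\ne V)$. For $n<\tau$ we have $F_n=V$, and step $\tau$ contributes at most one revision.

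A revision at $n>\tau$ requires $\theta$ to lie between $H_{n-1}(y)$ and $H_n(y)$ for some $y$. At most two coordinates exceed $\frac12$ in either of these two vectors. The probability over $\theta$ is thus at most $4\sqrt2\,\|H_n-H_{n-1}\|_2$.

Martingale increments are orthogonal and $\|H_n\|_2\le1$. On $\{\tau<\infty\}$ this gives $\mathbb E[\sum_{n>\tau}\|H_n-H_{n-1}\|_2^2\mid\mathcal G_\tau]\le1$. By Cauchy–Schwarz,
$$\mathbb E\Bigl[\sum_{\tau<n\le\nu}\|H_n-H_{n-1}\|_2\Bigm|\mathcal G_\tau\Bigr]\le\sqrt{\mathbb E[(\nu-\tau)_+\mid\mathcal G_\tau]}\le\sqrt\ell .$$
Taking expectations on $\{\tau<\infty\}$ proves the claim. ∎

*Proof of Theorem 1.* If the routes are target-separated, let $g(x)$ be the target of the routes through $x$. By (2), $f_g$ is never revised, so $\Phi_B=0$. Otherwise $\beta(t)>0$ for $0<t<B$, because every route position has positive probability. Then (3) gives $\Phi_B>0$.

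For the upper bound, run any forecast along the projection. If $N\ge K_I$ and $X_B\ne Y$, then $F_N\in\{X_B,*\}$ differs from $F_{-1}=Y$. Hence $\Delta_B\le\mathbb ER_B(f)$.

For the lower bound put $\rho=1+K/B$.

**Step 1: routes passing through other targets.** For $y\in\mathcal Y$ define
$$A_y(u)=\mathbb P(Y=y,\ N_u\ge K_I),\qquad C_y(u)=\mathbb P(Y\ne y,\ X^\gamma_u=y),$$
and $\delta_y=\mathbb P(V=y,\ X_B\ne y)$. Then $\sum_y\delta_y=\Delta_B$ and $\mu_u(y)=A_y(u)+C_y(u)$. An event at time $u$ moves the projection out of $y$ with probability $C_y(u)/\mu_u(y)$. We claim that
$$\min\{A_y(B),C_y(B)\}\le12\rho\,\delta_y.\tag{4}$$

Let $\eta=1/(2\rho)$, so that $\eta\le\min\{1,B\}/2$. A run with $Y=y$ whose last event moves it out of $y$ is counted in $\delta_y$. Therefore
$$\delta_y\ge\int_{B-\eta}^B\mathbb P(Y=y,X_u=y)\,e^{-(B-u)}\,\frac{C_y(u)}{\mu_u(y)}\,du .$$
Moreover,
$$\mathbb P(Y=y,X_u=y)\,e^{-(B-u)}=\mathbb P(Y=y,\ N_u=N,\ X_B=y)\ge A_y(u)e^{-(B-u)}-\delta_y.$$
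Using $AC/(A+C)\ge\frac12\min\{A,C\}$, we obtain
$$(1+\eta)\delta_y\ge\frac12\int_{B-\eta}^Be^{-(B-u)}\min\{A_y(u),C_y(u)\}\,du.$$

Given $N$, the unordered event times are independent and uniform. Thus $\mathbb P(N_u\ge j)\ge(u/B)^j\,\mathbb P(N\ge j)$ and $\mathbb P(N_u=j)\ge(u/B)^j\,\mathbb P(N=j)$. Both $A_y(u)$ and $C_y(u)$ are therefore at least $(u/B)^K$ times their values at $B$. On the interval of integration,
$$(u/B)^Ke^{-(B-u)}\ge(1-K\eta/B)(1-\eta)\ge1-\rho\eta=\tfrac12.$$
Hence $\frac32\delta_y\ge\frac\eta4\min\{A_y(B),C_y(B)\}$, which is (4).

**Step 2: a forecast up to time $3K$.** Let $\mathcal Y_0=\{y\in\mathcal Y:C_y(B)\le A_y(B)\}$. Put $Z=X_B$ if $X_B\in\mathcal Y_0$, and $Z=*$ otherwise. The event $\{Z\ne V\}$ is covered by two kinds of event:

- $\{V=y\}$ for $y\in\mathcal Y\setminus\mathcal Y_0$, of probability $A_y(B)$;
- $\{V=y\}\triangle\{X_B=y\}$ for $y\in\mathcal Y_0$, of probability $2\delta_y+C_y(B)$.

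By (4), $\mathbb P(Z\ne V)\le(2+12\rho)\Delta_B\le14\rho\Delta_B$.

Set $T_j=\infty$ and $\xi_j=\xi_N$ for $j>N$. Along the projection, use a filtration that looks $K$ clock events ahead:
$$\mathcal G_n=\sigma(I,\xi_0,\dots,\xi_n,T_1,\dots,T_{n+K}).$$
Then $V$ is $\mathcal G_0$-measurable. Given $\mathcal G_n$, the unrevealed events form a Poisson process on $(T_{n+K},B]$, which is empty if $T_{n+K}=\infty$. For $t\le\min\{B,3K\}$ it follows that
$$\mathbb E[(N_t-n)_+\mid\mathcal G_n]\le K+t\le4K.$$

The projection is Markov, so $H_n$ is a measurable function of $(\xi_n,T_{n+1},\dots,T_{n+K})$, and this function does not depend on $n$. When no events remain, $H_n$ is the point mass at $Z\in\{\xi_n,*\}$. Each threshold in Lemma 1 therefore defines a forecast.

Apply the lemma with $\nu=N_t$ and $\ell=4K$. Since $4(1+4\sqrt{8K})\le50\sqrt K$, some threshold gives a forecast $f$ with
$$\mathbb ER_t(f)\le r:=700\rho\sqrt K\,\Delta_B.\tag{5}$$
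If $B\le3K$, taking $t=B$ completes the proof.

**Step 3: larger budgets.** Suppose $B>3K$, take $t=2K$, and now work along the teacher. By (3) and (5), $\beta(t)\le2r$. Let $g$ attain $\beta(t)$. Define $f'(x,\omega)=f(x,\omega)$ if $\omega$ contains a time at most $t$, and $f'(x,\omega)=f_g(x,\omega)$ otherwise. Thus $f'$ switches to $f_g$ at index $N_t$.

Call a state $x$ *wrong* if $g(x)\ne Y$. Let $J$ count the distinct wrong states among $\xi_{N_t},\dots,\xi_N$. The revisions of $f'$ fall into three groups:

- Before index $N_t$, they are revisions of $f$.
- At index $N_t$, if that state is not wrong, the new label is $V$ by (2). A revision there requires an earlier revision of $f$.
- By (2), every other revision involves a wrong state. Each such state accounts for at most two. One occurs at its first index in this range. The other occurs when the teacher leaves it or, if it is the target, when its label turns to $*$.

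Hence $R_B(f')\le2R_t(f)+2J$.

A position $j<K_i$ on route $i$ is occupied during $[t,B]$ with probability at most $\mathbb P(N_t\le j)$. This is at most $2\mathbb P(N_t=j)$, because $j/t\le\frac12$. The terminal position is occupied with probability at most $1\le2\mathbb P(N_t\ge K_i)$. Summing over wrong positions gives $\mathbb EJ\le2\beta(t)\le4r$. Therefore $\Phi_B\le10r$. ∎

The theorem has a purely combinatorial consequence.

**Corollary 1 (Separation after removing few tasks).** *If $B\ge K$, one can delete tasks of total weight at most $28000\sqrt K\,\Delta_B$ so that the remaining routes satisfy $x_{i,n}\ne x_{h,n}$ for all $n$ whenever $y_i\ne y_h$.*

*Proof.* Let $w$ be the least weight that must be deleted. Fix a forecast and a clock realization with $N\ge K$. A task without revisions has $f(x_{i,n},\omega_n)=y_i$ for all $n\le N$, so these tasks satisfy the conclusion. The other tasks have total weight at least $w$. Thus $\Phi_B\ge w\,\mathbb P(N\ge K)\ge w/2$, and Theorem 1 applies. ∎

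### 2.3. Fully mixed routes with small paired error

One might expect small excess error to force the routes to be nearly separated, uniformly in their length. The next construction shows that it does not. Its routes cross a strip in straight lines, while the projection performs a random walk there and rarely gets across. The same contrast underlies lifted Markov chains (Chen et al., 1999; Diaconis et al., 2000).

**Theorem 2 (The square-root loss is necessary).** *Let $L\ge2$ be even and $K=9L^2+1$. There is a family of shortest routes of length $K$, with distinct sources, equal weights and two targets, such that for every $B>0$,*
$$\Phi_B\ge\frac\psi2,\qquad\Delta_B\le\frac{5\psi}{\sqrt K},\qquad\text{where }\psi=\mathbb P(N\ge K).$$
*At every depth from $3L^2+1$ to $6L^2+1$, the route state is independent of the target.*

*Proof.* Put $Q=L^2$. Take distinct edges $c_1,c_2,\dots$ and $c'_1,c'_2,\dots$, with all graphs legal. For $0\le k\le9Q$ and $-1\le z\le L+1$ with $k\equiv z\pmod 2$, let
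$$x(k,z)=\{c_1,\dots,c_{(k+z)/2}\}\cup\{c'_1,\dots,c'_{(k-z+L)/2}\}.$$
This encoding is injective, and each step $(k,z)\to(k+1,z\pm1)$ adds one edge.

A walk *rests at $0$* by alternating between heights $0$ and $-1$. It *rests at $L$* by alternating between $L$ and $L+1$. Define $2Q$ left walks on $0\le k\le9Q$:

- $Q$ of them rest at $0$ throughout.
- For each $0\le j<Q$, one walk rests at $0$ until $k=2j$, climbs straight to $L$, and rests there until $k=6Q+2j$. It then descends straight to $0$ and rests.

The $2Q$ right walks are their reflections under $z\mapsto L-z$. Give each source one private edge, deleted by the first edit. We obtain $4Q$ shortest routes of length $K$, with distinct sources and equiprobable targets $x(9Q,0)$ and $x(9Q,L)$.

For $3Q\le k\le6Q$, exactly two states are occupied. Each carries $Q$ left and $Q$ right walks, which proves the independence claim. Given any clock with $N\ge K$, a forecast at such a depth differs from $Y$ with probability at least $\frac12$. Hence $\Phi_B\ge\psi/2$.

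Each state occurs at only one depth. The projection therefore chooses a uniform route through its current state and takes that route's next step, regardless of time. By induction it has the teacher's law at every depth. Thus $\Delta_B=\psi e$, where $e$ is the probability of being at the wrong target after $K$ steps.

Let $\phi(z)=\min\{\max\{z,0\},L\}/L$. Let $\sigma=1$ for left sources and $\sigma=-1$ for right sources. The indicator of the wrong target is $\sigma$ times the total change in $\phi$. Conditioning each increment on the past gives
$$e\le\frac1{4QL}\sum_{(k,z)}|n_+(k,z)-n_-(k,z)|,$$
where $n_\pm(k,z)$ count the climbing and descending steps out of $(k,z)$. Resting steps leave $\phi$ unchanged.

In the first wave of crossings, climbing walks leave height $z\in\{0,\dots,L-1\}$ at $k\in z+\{0,2,\dots,2Q-2\}$. Descending walks leave height $z\in\{1,\dots,L\}$ at $k\in L-z+\{0,2,\dots,2Q-2\}$. For $0<z<L$, these two progressions differ in at most $|L-2z|\le L$ elements. Heights $0$ and $L$ contribute $Q$ each.

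The first wave thus contributes at most $2Q+L^2=3Q$ to the sum. The second wave is its translate by $6Q$. Therefore $e\le3/(2L)\le5/\sqrt K$. ∎

For every $B\ge K$, the worst ratio $\Phi_B/\Delta_B$ over routes of length at most $K$ consequently has order exactly $\sqrt K$. Appendix A treats small budgets and the upper bound.

### 2.4. Stochastic pairings

We now allow a source to have several targets. One of its targets may lie on the way to another, so we compare the runs that have halted by time $B$. For a source $s$ and a target $y$, define
$$\pi_B(s,y)=\pi(s,y)\,\mathbb P(N\ge d(s,y)),\qquad\pi_B^{\rm proj}(s,y)=\mathbb P(S=s,X_B=y)\,q_B(y\mid y).$$
The projection *recovers the coupling* if $\pi_B^{\rm proj}=\pi_B$.

The *route digraph* is the union of the directed routes. A state is a *merge* if the routes through it have at least two sources. It is a *split* if they have at least two targets. Consider the condition
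$$\text{no directed path, including one of length zero, leads from a merge to a split.}\tag{6}$$
This is an endpoint-labelled analogue of the degree condition that characterizes funnels (Garlet Millani et al., 2018). For deterministic pairings every split is a merge, so (6) reduces to target separation.

**Theorem 3 (Exact criterion for stochastic pairings).** *Fix the routes and $B>0$. If (6) holds, the projection recovers the coupling for all positive weights. If (6) fails, the weights giving recovery form a Lebesgue-null subset of the simplex. That subset is empty if the support of $\pi$ contains no rectangle $\{s,s'\}\times\{y,y'\}$ with $s\ne s'$ and $y\ne y'$.*

*Proof.* **Sufficiency.** Let $U$ be the set of route states from which a split is reachable, and let $W$ be the other route states. No arc leads from $W$ to $U$.

By (6), each $x\in U$ has a unique source $s(x)$, which is constant along arcs within $U$. Either process can therefore be at $x\in U$ only if $S=s(x)$. For a target $y\in U$, equality of marginals gives
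$$\pi_B^{\rm proj}(s,y)=\mathbf 1\{s=s(y)\}\,\mu_B(y)\,q_B(y\mid y)=\pi_B(s,y).$$

Each $x\in W$ has a unique target $y(x)$, which is constant along arcs. From $x$, either process reaches $y(x)$ in exactly $d(x,y(x))$ events and stays there. For a target $y\in W$ we have $q_B(y\mid y)=1$ and $\pi_B(s,y)=\mathbb P(S=s,X^\gamma_B=y)$. It remains to compare the two probabilities of starting at $s$ and ending at $y$.

They agree immediately if $s\in W$. If $s\in U$, each is the expected number of steps from some $x\in U$ to some $x'\in W$ with $s(x)=s$, $y(x')=y$ and $|\omega_n|\ge d(x',y)$. These expectations agree by (1).

**Necessity.** Choose a shortest path $v_0,\dots,v_l$ from the merges to the splits. We construct a subfamily $\mathcal J$ of routes whose union contains a directed walk from a source $s'$ to a target $y'$, although no route of $\mathcal J$ has endpoints $(s',y')$.

- If $l=0$, the endpoint pairs through $v_0$ involve two sources and two targets. Two of the pairs, $(s,y')$ and $(s',y)$, then differ in both coordinates. Let $\mathcal J$ consist of their routes. Splicing at $v_0$ gives walks from $s'$ to $y'$ and from $s$ to $y$.
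- If $l\ge1$, minimality shows that the routes through $v_0,\dots,v_{l-1}$ have a single target $y$, and those through $v_1,\dots,v_l$ have a single source $s$. Every arc of the path thus lies on an $(s,y)$-route. Take these routes, an $(s',y)$-route through $v_0$, and an $(s,y')$-route through $v_l$, with $s'\ne s$ and $y'\ne y$.

Every route arc has positive pooled probability at every $u>0$, as does the null edit at every target. Each spliced pair therefore has positive mass under $\pi_B^{\rm proj}$. If the support contains no rectangle, at least one spliced pair lies outside it, and recovery fails for all weights.

In general, consider $\pi_B^{\rm proj}(s',y')-\pi_B(s',y')$ as a function of $p$. Let the weights outside $\mathcal J$ tend to zero while those in $\mathcal J$ have positive limits. The second term tends to zero. The kernels along the spliced walk converge to those of $\mathcal J$, so the first term has positive lower limit by Fatou's lemma. The function is thus not identically zero.

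It is also real-analytic. Each $q_u(x'\mid x)$ is a subsum of $\sum_ip_iw_i$ divided by the whole sum, where $w_i=\mathbb P(x_{i,N_u}=x)\ge0$. For complex weights with $|\arg p_i|<\pi/3$, these ratios are holomorphic and $\sum_{x'}|q_u(x'\mid x)|\le2$. The series for the transition matrix,
$$e^{-B}\sum_{k\ge0}\int_{0<u_1<\dots<u_k<B}q_{u_1}\cdots q_{u_k}\,du_1\cdots du_k,$$
then converges uniformly. A nonzero analytic function on the open simplex vanishes only on a null set. ∎

Exceptional weights do occur. The four routes $\{a_i\}\to\varnothing\to\{b_j\}$, with $i,j\in\{1,2\}$, recover the coupling exactly when $\pi$ is a product measure.

### 2.5. Minimum attainable error over graph-only policies

Return to deterministic pairings. When no target-separated routing exists, a policy can still wait or make detours. Let $D_B^*$ be the infimum of the paired error over all measurable policies that choose one legal or null edit per event from the current graph and time.

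An *$M$-round schedule* gives each task a legal walk from $s_i$ to $y_i$, divided into $M$ consecutive segments, possibly of length zero. For each $r$, the $r$th segments of tasks with different targets must share no state. Target-separated routes form a one-round schedule.

Rounds are a graph-constrained form of the hidden timesteps of Wolpert et al. (2019). Those authors count timesteps in a limit of unbounded rates and pose finite accuracy as a further problem. Under our bounded-rate clock, the number of rounds determines the error exponent.

**Theorem 4 (Optimal error exponent).** *Let $M$ be the least number of rounds in a schedule, and let $k$ be the largest segment length in one such schedule. For every $B>0$,*
$$\frac{\min_ip_i}{1+e^{B/M}}\ \le\ D_B^*\ \le\ M\,\mathbb P\{\mathrm{Pois}(B/M)<k\}.$$
*In particular, $-B^{-1}\log D_B^*\to1/M$ as $B\to\infty$. If no schedule exists, then $D_B^*\ge\frac12\min_ip_i$ for all $B$.*

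*Proof.* For the upper bound, divide $[0,B]$ into $M$ equal periods. At state $x$ in period $r$, find the occurrence of $x$ on an $r$th segment with the fewest steps remaining, and take its next step. Use the null edit if no step remains or there is no occurrence.

Each move preserves the associated target and reduces the least number of remaining steps. Suppose every period contains at least $k$ events. By induction, the process finishes period $r$ at the end of an $r$th segment with its own target. A union bound over the periods proves the upper estimate.

For the lower bound, fix a policy and put $h_u(x,y)=\mathbb P(X_B=y\mid X_u=x)$, defined through its transition matrices. Suppose that $1-h_0(s_i,y_i)<\lambda<\frac12$ for all $i$, and set $\kappa=\log\frac{1-\lambda}\lambda$.

Started at $s_i$, the process $1-h_u(X_u,y_i)$ is a nonnegative right-continuous martingale with mean below $\lambda$. By Doob's inequality it stays below $\lambda$ with positive probability. Choose one trajectory $\zeta_i$ on which it does.

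Suppose $\zeta_i(u)=\zeta_j(v)=x$ with $u\le v$ and $y_i\ne y_j$. The clock may have no event in $(u,v]$, so
$$\lambda>h_u(x,y_j)\ge e^{-(v-u)}h_v(x,y_j)>e^{-(v-u)}(1-\lambda).$$
Hence $v-u>\kappa$. Similarly, $\zeta_i(u)\ne y_i$ implies $\lambda>e^{-(B-u)}$, and hence $B-u>\kappa$.

All chosen trajectories are therefore at their targets at time $\lfloor B/\kappa\rfloor\kappa$. This time is positive, because some source differs from its target. Cutting the trajectories at multiples of $\kappa$ gives a schedule with $\lfloor B/\kappa\rfloor$ rounds. Thus a schedule exists and $M\le B/\kappa$, that is, $\lambda\ge1/(1+e^{B/M})$.

It follows that some source has error at least $1/(1+e^{B/M})$, or at least $\frac12$ if no schedule exists. Multiplying by its weight finishes the proof. ∎

In the capacity-one example of Li et al. (Theorem 2.3), all $m$ tasks must pass through $\varnothing$, and their projection has error at least $1-1/m$. Only one task can use $\varnothing$ in each round, so $M=m$. The best graph-only policy therefore has error $e^{-B/m+o(B)}$.

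## 3. Conclusion

For budgets $B\ge K$, a cut of the edit routes determines the excess paired error up to a factor of order $\sqrt K$, and this order is optimal. Target separation is the case in which the cut vanishes. For stochastic pairings, the corresponding exact condition is that no merge precedes a split. For unrestricted graph-only policies, the number of separated rounds gives the error exponent. Two questions remain open: the exact worst-case factor when $B\ll K$, and a quantitative form of the stochastic criterion.

## Appendix A. Boundary Cases and Layered Networks

**The upper constant in Theorem 1 is optimal.** Take the routes $\{a_i\}\to\varnothing\to\{b_i\}$, $i=1,2$, with weights $p$ and $1-p$. With $\psi=\mathbb P(N\ge2)$, we have $\Delta_B=2p(1-p)\psi$. Let $g$ assign $\varnothing$ to the second target and every other route state to its own target. The forecast $f_g$ gives $\Phi_B\le2p\psi$. Thus $\Delta_B\ge(1-p)\Phi_B$, and $p$ can be arbitrarily small.

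**A loss of order $K/B$ occurs at small budgets.** Let $K\ge2$ and $B\le K/2$. Take two equiprobable routes that delete a private edge and then add $c_1,c_2,\dots$ in order. The first stops at $y_1$ after $K-1$ edits, and the second makes one more edit.

When $N=K-1$, both end at $y_1$ with different values of $V$. Hence $\Phi_B\ge\frac12\mathbb P(N=K-1)$. Excess error requires $N\ge K$, so
$$\Delta_B\le\mathbb P(N\ge K)\le\frac{2B}K\,\mathbb P(N=K-1).$$
Therefore $\Phi_B/\Delta_B\ge K/(4B)$. Both $\sqrt K$ and $K/B$ are thus unavoidable losses, although we do not prove that their product is.

**Layered networks.** Consider a Markov chain with $\ell$ steps, first layer $\{s_0,s_1\}$ and last layer $\{t_0,t_1\}$. Give each arc capacity equal to its probability of being used. Suppose the endpoint pairs $(s_0,t_1)$ and $(s_1,t_0)$ each have probability $\delta$.

Apply Lemma 1 with the natural filtration, $\nu=\ell$, and $V,Z$ the indices of the first and last states. Each threshold labels the states. If $s_0$ receives label $0$, the arcs leaving that label form an $s_0$–$t_1$ cut. Otherwise, the revision at step zero pays for cutting all arcs out of $s_0$. The minimum cut is therefore at most $8(1+4\sqrt{2\ell})\,\delta$. This replaces the $O(\ell^2)$ loss of Chalermsook et al. (2021) by $O(\sqrt\ell)$.
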